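# When a Degenerate Mixture Prior Disentangles Causal Mechanisms: A Sharp Sobolev Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Nahrstedt and Koyejo (2022) use a degenerate Gaussian mixture prior and a smooth invertible generator to separate the $d$ private variables of each generating mechanism from shared transformation variables. We show that these two ingredients do not suffice, and we determine when control of derivatives helps. Let $1<p<\infty$. If $kp\le d-1$, every Gaussian-preserving flow on a mixture component is a $W^{k,p}$ limit of exact symmetries of the prior. If $kp>d-1$, approaching a diffeomorphism that moves the intersection of the components requires unbounded norm. Now suppose that both generators are within $\varepsilon$ of isometric in $L^p$ and that the true one has bounded distortion. The worst-case leakage of shared into private variables then has order $\varepsilon$ for $p>d$, order $\varepsilon\log^{1-1/d}(1/\varepsilon)$ for $p=d$, and order $\varepsilon^{p/d}$ for $d-1<p<d$. For $p\le d-1$ it does not tend to zero. Under the same assumptions, we give an exact criterion for stable disentanglement when mechanisms use overlapping variable sets of equal size.

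**Keywords:** Causal mechanisms, degenerate mixture prior, identifiability, Jacobian regularization, geometric rigidity

## 1. Introduction

An isotropic Gaussian prior cannot determine a disentangled representation, because rotations preserve it (Locatello et al., 2019). Wang et al. (2022) propose a way around this obstacle. They give each data generating mechanism its own block of latent variables, activate one block at a time, and let all mechanisms share a block of transformation variables. Their Theorem 4 asserts that, for smooth invertible generators, the learned private variables are unaffected by the true shared ones. This is the property behind their claim of robustness to environment shifts.

The assertion is false, as a short example in Section 2.2 shows. The prior nevertheless carries information. Its components meet along the set where all private variables vanish, and every model that fits the data must locate this set. If both generators are exact isometries on each component, this is enough to give the asserted disentanglement.

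The intersection has probability zero, however, while training controls expectations. We ask when an expected penalty on derivatives can detect it. The answer depends on the private dimension $d$, and not on the number of mechanisms or shared variables. For $1<p<\infty$, our contributions are as follows.

- **A threshold.** For $kp\le d-1$, the symmetries of the degenerate prior approximate all Gaussian-preserving flows in $W^{k,p}$. For $kp>d-1$, they can approximate only diffeomorphisms that preserve the intersection (Theorem 5).
- **Optimal rates.** For generators that are nearly isometric in $L^p$, with a true generator of bounded distortion, we determine the worst-case leakage up to constants for every $d$ (Theorem 6). At $p=2$, disentanglement is stable exactly when $d\le2$.
- **Shared variables.** Wang et al. leave open the case of generating mechanisms that share variables. For variable sets of equal size, and the generators just described, we characterize the pairs of variables that are stably disentangled (Theorem 7).

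All results concern population distributions.

## 2. The Generative Model and Its Symmetries

### 2.1. Generative Model

**Prior.** Fix $K\ge2$ and $d,m\ge1$, and put $n=d+m$ and $N=Kd+m$. A latent vector is $z=(z_{G_1},\dots,z_{G_K},z_T)\in\mathbb R^N$, with $z_{G_i}\in\mathbb R^d$ and $z_T\in\mathbb R^m$. The $i$-th *sheet* $\mathcal Z_i$ is the subspace on which $z_{G_j}=0$ for all $j\ne i$. We identify it with $\mathbb R^n$ through $x=(u,t)=(z_{G_i},z_T)$.

Let $\gamma$ be the standard Gaussian measure on a sheet, with density $\varphi$. The prior $\mu$ is the uniform mixture of these $K$ measures, and its support is $\mathcal Z=\bigcup_i\mathcal Z_i$. The sheets meet in the *spine* $S=\{u=0\}$.

**Generators.** A generator is a smooth proper embedding $g:\mathbb R^N\to\mathbb R^M$. We write $g_i$ for its restriction to $\mathcal Z_i$, and we take derivatives along the sheets. A generator $g$ is *equivalent* to the true generator $g^*$ if both push $\mu$ to the same distribution. The map $h=g^{-1}\circ g^*:\mathcal Z\to\mathcal Z$ then sends true latent variables to learned ones.

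**Lemma 1** *If $g$ is equivalent to $g^*$, then, after a $\mu$-preserving permutation of the input coordinates of $g$, the map $h$ restricts to a $\gamma$-preserving diffeomorphism $h_i$ of each sheet. In particular, $h_i(S)=S$.*

We assume from now on that this relabeling has been made. Lemma 1 is the part of the theorem of Wang et al. that holds: the mechanism and the spine are identified.

### 2.2. Symmetries of the Degenerate Mixture Prior

**Lemma 2** *Let $f_1,\dots,f_K$ be $\gamma$-preserving diffeomorphisms of $\mathbb R^n$ that fix $S$ pointwise. For every $g^*$ there is an equivalent generator with $h_i=f_i$ for all $i$.*

**Running Example.** Let $d\ge2$, and rotate the pair $(u_1,t_1)$ through the angle $u_2$. This real-analytic map preserves $\gamma$ and fixes $S$. By Lemma 2, some model fits the data exactly and learns the private variable
$$\hat u_1=u_1\cos u_2-t_1\sin u_2 ,$$
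which depends on $t_1$. Theorem 6 also supplies counterexamples for $d=1$.

The proof in Wang et al. argues that if $z_T$ affects $\hat z_{G_i}$, it can make $\hat z_{G_i}$ nonzero while another mechanism is active. In the example, $z_T$ affects $\hat z_{G_i}$ only on the $i$-th sheet, so that step fails.

## 3. Identifiability Analysis

### 3.1. Definition of Stable Disentanglement

We measure entanglement by resampling the shared variables, in the spirit of Suter et al. (2019). Write $h_i=(\hat u_i,\hat t_i)$, and let $u,u',t,t'$ be independent standard Gaussian vectors.

**Definition 3** *The leakage of $h$ is*
$$\operatorname{Leak}(h)=\frac1K\sum_{i=1}^K\frac{\mathbb E|\hat u_i(u,t)-\hat u_i(u,t')|}{\mathbb E|u-u'|}.$$

Zero leakage is the conclusion asserted by Wang et al. A standard Gaussian code that depends on $t$ alone has leakage $1$. The largest leakage of an orthogonal map is
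$$\kappa=\mathbb E|\xi_{\min(d,m)}|\,/\,\mathbb E|\xi_d|,\qquad \xi_j\sim\mathcal N(0,I_j).$$
It is attained by the product $R_*$ of the quarter turns in the planes $(u_j,t_j)$, $j\le\min(d,m)$. Note that $\kappa=1$ when $m\ge d$.

For an injective matrix $J$, put $\delta(J)=\max\{\sigma_{\max}(J),1/\sigma_{\min}(J)\}-1$. As in Buchholz and Schölkopf (2024), both expansion and contraction are penalized. Define the distortion $\Delta_p(g)$ by
$$\Delta_p(g)^p=\frac1K\sum_i\int\delta(Dg_i)^p\,d\gamma .$$

**Definition 4** *An equivalent pair $(g^*,g)$ is $\varepsilon$-admissible if $\Delta_p(g^*)\le\varepsilon$, $\Delta_p(g)\le\varepsilon$, and $\delta(Dg_i^*)\le1$ everywhere on every sheet. Let $\omega_p(\varepsilon)$ be the supremum of $\operatorname{Leak}(h)$ over such pairs. Disentanglement is stable if $\omega_p(\varepsilon)\to0$ as $\varepsilon\to0$.*

We always have $\omega_p(0)=0$. Indeed, a $\gamma$-preserving local isometry of $\mathbb R^n$ is orthogonal, and it is block diagonal if it preserves $S$.

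### 3.2. The Threshold and the Optimal Rates

The norm of $W^{k,p}(\gamma)$ is the sum of the $L^p(\gamma)$ norms of the derivatives of orders $0,\dots,k$. A *Gaussian flow* is the endpoint of a smooth path of $\gamma$-preserving diffeomorphisms of $\mathbb R^n$ that starts at the identity. Rotations are examples, as are the radius-dependent rotations of Hyvärinen and Pajunen (1999). Our first theorem does not assume near-isometry.

**Theorem 5** *Let $k\ge1$ be an integer, let $1<p<\infty$, and let $g^*$ be any generator.*

*(a) Suppose $kp\le d-1$. For any Gaussian flows $f_1,\dots,f_K$, there are generators $g^\nu$ equivalent to $g^*$ such that, for every $i$, the three differences*
$$h_i^\nu-f_i,\qquad (h_i^\nu)^{-1}-f_i^{-1},\qquad g_i^\nu-g_i^*\circ f_i^{-1}$$
*tend to zero in $W^{k,p}(\gamma)$.*

*(b) Suppose $kp>d-1$. Let $g^\nu$ be equivalent to $g^*$, and let $h_i^\nu$ converge in $\gamma$-measure to a diffeomorphism $f$ of $\mathbb R^n$ with $f(S)\neq S$. Then $\|h_i^\nu\|_{W^{k,p}(\gamma)}\to\infty$.*

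To see why $d-1$ appears, return to the running example and use the angle $\frac\pi2(1-\chi(u_2,\dots,u_d))$, where $\chi$ is a cutoff at the origin. This map fixes $S$, yet it is a quarter turn outside a thin neighborhood of a subspace of codimension $d-1$. Such a cutoff can have arbitrarily small norm when $kp\le d-1$. When $kp>d-1$, the norm instead controls $h_i$ uniformly on the $(d-1)$-spheres that link the spine, and a degree argument holds the spine in place.

For $p>d-1$, define
$$\rho_{p,d}(\varepsilon)=\begin{cases}\varepsilon,&p>d,\\ \varepsilon\log^{1-1/d}(e+1/\varepsilon),&p=d,\\ \varepsilon^{p/d},&d-1<p<d.\end{cases}$$

**Theorem 6** *Let $1<p<\infty$. There are constants $C_1,C_2>0$, depending only on $d,m,p$, such that for all $K\ge2$ and $0<\varepsilon\le1$,*
$$C_1\rho_{p,d}(\varepsilon)\le\omega_p(\varepsilon)\le C_2\rho_{p,d}(\varepsilon)\quad\text{if }p>d-1,$$
$$\kappa\le\omega_p(\varepsilon)\le\kappa+C_2\varepsilon\quad\text{if }p\le d-1.$$
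*The lower bounds hold even when $g^*$ is fixed to be a linear isometry.*

For $p=2$, the leakage has order $\varepsilon$ at $d=1$ and order $\varepsilon\sqrt{\log(1/\varepsilon)}$ at $d=2$. At $d\ge3$, arbitrarily small distortion allows leakage arbitrarily close to that of the worst rotation. The transition is abrupt: as $p$ decreases to $d-1$, with $d\ge3$, the exponent tends to $1-1/d$, and at $p=d-1$ all decay is lost.

### 3.3. Mechanisms That Share Variables

Let $\mathcal A$ be a family of distinct $n$-element subsets of $\{1,\dots,N\}$. Take the coordinate subspaces $\mathbb R^A$, $A\in\mathcal A$, as sheets, with the uniform mixture of their standard Gaussians as prior. The relabeling in Lemma 1 and the notion of admissibility carry over.

Fix $A\in\mathcal A$ and distinct $j,l\in A$. Let $x$ be standard Gaussian on $\mathbb R^A$, and obtain $x'$ by resampling its $l$-th coordinate. Write $\hat z_j$ for the $j$-th coordinate of $h$. Let $\omega_p^{A,j,l}(\varepsilon)$ be the supremum of $\mathbb E|\hat z_j(x)-\hat z_j(x')|$ over $\varepsilon$-admissible pairs.

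A *separating chain* is a sequence $A=A_0,\dots,A_r,B$ in $\mathcal A$, with $r\ge0$, such that:

- every $A_s$ contains both $j$ and $l$, and $|A_s\setminus A_{s+1}|<p$ for $s<r$;
- $B$ contains exactly one of $j,l$, and $|A_r\setminus B|<p+1$.

**Theorem 7** *Let $1<p<\infty$. If a separating chain exists and $c=|A_r\setminus B|$, then $\omega_p^{A,j,l}(\varepsilon)\le C\rho_{p,c}(\varepsilon)$ for $0<\varepsilon\le1$, where $C$ depends on $\mathcal A$ and $p$. If none exists, then $\omega_p^{A,j,l}(\varepsilon)\ge\mathbb E|x_l-x_l'|$ for every $\varepsilon>0$.*

For example, take $p=2$, $(j,l)=(1,2)$, $A=\{1,2,3,4,5\}$ and $B=\{1,3,6,7,8\}$. These two mechanisms alone do not stably separate variables $1$ and $2$ on $A$. Adding $A_1=\{1,2,3,4,6\}$ makes the separation stable, although $A_1$ contains both variables.

### 3.4. Comparison to Other Identifiability Results

**Mixture and Sparse Priors.** Kivva et al. (2022) identify Gaussian mixture models under piecewise affine mixing. Xu et al. (2026) extend this to degenerate components, and Wu (2026) treats discontinuous and non-injective decoders. These results rely on the piecewise affine structure. Xu et al. (2024) use the support condition of Lachapelle et al. (2023) for linear and piecewise linear mixing. They also show by example that sparsity fails under general nonlinear mixing. Their condition asks for a support that contains one variable and omits another. Theorem 7 shows that stability under nearly isometric mixing depends also on the distances between supports.

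**Nearly Isometric Generators.** Horan et al. (2021) combine exact isometry with non-Gaussian sources. The closest work to Theorem 6 is Buchholz and Schölkopf (2024). They use geometric rigidity to recover latent variables with bounded support up to a rigid motion and an error linear in the distortion. They then remove the rotation using independence and non-Gaussianity. Nelson et al. (2026) give related results under pointwise bi-Lipschitz bounds. We borrow the rigidity step. Here each component is an isotropic Gaussian, so only the null set $S$ can remove the rotation. This produces the threshold and the nonlinear rates.

## 4. Consequences for Self-supervised Training

Every equivalent generator, paired with its inverse as encoder, makes the loss of Wang et al. vanish. One may therefore try adding a penalty
$$\mathcal R(g)=\frac1K\sum_i\int\ell(Dg_i,\dots,D^kg_i)\,d\gamma .$$

**Corollary 8** *Let $1<p<\infty$ and $kp\le d-1$. Suppose $\ell$ is continuous, is invariant under rotations of the latent coordinates, and satisfies $|\ell(J_1,\dots,J_k)|\le C(1+\sum_j|J_j|^p)$. If each $g_i^*$ lies in $W^{k,p}(\gamma)$, there are equivalent generators with $\mathcal R(g^\nu)\to\mathcal R(g^*)$ and $\operatorname{Leak}(h^\nu)\to\kappa$.*

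**Proof** Apply Theorem 5(a) with $f_i=R_*$. Vitali's convergence theorem and rotation invariance give $\mathcal R(g^\nu)\to\mathcal R(g^*)$. Convergence in $L^1(\gamma)$ gives convergence of the leakage. ∎

For $d\ge3$, this covers $\|Dg\|_F^2$ and the path-length penalty of Karras et al. (2020) with a fixed target length. For $d\ge5$, it covers $\|Dg^\top Dg-I\|_F^2$ and $\|D^2g\|_F^2$.

**Exact Invertibility Matters.** Let $d-1<p\le d$, and let $\chi_L$ be the cutoff of Appendix A.2. The maps $R_*x+\chi_L(u)(x-R_*x)$ fix $S$ and converge to $R_*$ in $W^{1,p}(\gamma)$. Pair them with the analogous maps for $R_*^{-1}$. Their Wasserstein and mean squared reconstruction errors tend to zero, because the maps do not increase $|x|$ and equal the rotations off a set of vanishing probability. Thus, in this range, a small reconstruction loss cannot replace invertibility in Theorem 5(b).

**The Sheets Must Meet.** The implementation of Wang et al. appends a one-hot mechanism index to the input. If the generator uses this index to place the sheets on disjoint sets, rotations of individual sheets become exact symmetries. Our positive results concern the prior as stated in their theorem, where the sheets meet.

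## 5. Related Work

**Measure-preserving Maps.** Rotation through an angle that is invariant under the rotation is due, in this setting, to Hyvärinen and Pajunen (1999). It is the building block of our proof of Theorem 5(a).

**Sobolev Deformations.** Degree arguments on spheres of dimension below the Sobolev exponent are classical in elasticity (Müller and Spector, 1995). Linking arguments appear in Hencl and Malý (2010) and Campbell et al. (2025). Jerrard and Maor (2019) use sets of small capacity to construct cheap paths of diffeomorphisms. We adapt these ideas to maps that preserve both a Gaussian measure and a subspace. Lemma 9 is a nonlinear counterpart of the Gaussian Korn inequality of Carrapatoso et al. (2020).

## 6. Conclusion and Future Work

A degenerate mixture prior identifies a null set, and whether derivative bounds can turn this into disentanglement depends on its codimension. For nearly isometric generators, we obtained the exact stability threshold and the optimal rates. We have not proved that the rate in Theorem 7 is optimal for every family. Variable sets of unequal size and finite samples also remain open.

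## Appendix A. Proofs

The constant $C$ may change from line to line, and $B_r$ denotes a centered ball.

### A.1. Proofs of Lemmas 1 and 2

**Proof of Lemma 1** We treat a general family $\mathcal A$. Equality of distributions gives $g(\mathcal Z)=g^*(\mathcal Z)$. Hence $h$ is a $\mu$-preserving homeomorphism of $\mathcal Z$, and $Y=h(\mathbb R^A)$ is a connected, properly embedded smooth $n$-manifold in $\mathbb R^N$.

Intersections of distinct sheets have dimension below $n$. So the points of $Y$ that lie in exactly one sheet are dense in $Y$, and at such a point the tangent space of $Y$ is that sheet. By continuity and connectedness, the tangent space is a constant $\mathbb R^{\sigma(A)}$. Thus $Y$ is an open and closed subset of $\mathbb R^{\sigma(A)}$, and equals it. Since sheets overlap in null sets, $h$ carries the Gaussian of one sheet to that of the other.

The bijection $\sigma$ preserves the sizes of all intersections, because $h$ preserves dimension. By inclusion–exclusion, $\sigma$ is induced by a permutation of coordinates. Composing $g$ with this permutation makes $\sigma$ the identity. ∎

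**Proof of Lemma 2** Let $F_i:\mathbb R^N\to\mathbb R^N$ apply $f_i$ to $(z_{G_i},z_T)$ and leave the other coordinates unchanged. It fixes $\mathcal Z_j$ pointwise for $j\ne i$. So $H=F_1\circ\dots\circ F_K$ is a diffeomorphism that restricts to $f_i$ on $\mathcal Z_i$. Take $g=g^*\circ H^{-1}$. ∎

### A.2. Three Standard Facts

**(F1) Cutoffs.** Fix a smooth $\eta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $L\ge1$ and $y\in\mathbb R^c$, let $\chi_L(y)=\eta(L^{-1}\log(1/|y|))$, with $\chi_L(0)=1$. Its derivatives of order $j\ge1$ are supported in $e^{-2L}\le|y|\le e^{-L}$ and bounded by $C/(L|y|^j)$. If $p>1$ and $kp\le c$, integration gives
$$\|\chi_L\|_{W^{k,p}(\mathbb R^c)}^p\le C(e^{-cL}+L^{1-p})\to0\qquad(L\to\infty).$$

**(F2) Composition.** Let $F_\nu\to F$ in $W^{k,p}$ on a ball or cube, with all values in a fixed compact set. If $\Phi$ is smooth near that set, then $\Phi\circ F_\nu\to\Phi\circ F$ in $W^{k,p}$.

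Indeed, the Gagliardo–Nirenberg inequality gives $D^jF_\nu\to D^jF$ in $L^{kp/j}$ for $1\le j\le k$. By Hölder's inequality, the products in the chain rule converge in $L^p$. Their coefficients are bounded and converge in measure. Right composition with a fixed diffeomorphism is also locally continuous, by a change of variables.

**(F3) Zeros.** A continuous map $F:\overline B_r\to\mathbb R^c$ on a ball in $\mathbb R^c$ has a zero if $|F(a)-a|<r$ whenever $|a|=r$. This is homotopy invariance of the degree.

### A.3. Proof of Theorem 5

**Part (a).** Here $d\ge3$, so $n\ge4$.

*Step 1: compact support.* Let $\Omega\subset\mathbb R^n$ be a bounded open ball or spherical shell. Consider the group of $\gamma$-preserving diffeomorphisms compactly supported in $\Omega$, with $W^{k,p}$ convergence of maps and of their inverses. Let $\mathcal C$ be the closure of the subgroup that fixes $S$ pointwise. Multiplication is separately continuous by (F2), so $\mathcal C$ is closed under composition. We claim that $\mathcal C$ contains the endpoint of every Gaussian flow whose path is supported in a compact subset of $\Omega$.

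Apply the normal distribution function, minus $1/2$, to each coordinate. Then $\gamma$ becomes Lebesgue measure on a cube, and $S$ is still $\{u=0\}$. By (F2), the notion of convergence is unchanged.

Let $\psi(x)=\psi_0(|x-o|^2)$ be a smooth bump with center $o$, supported in a ball inside $\Omega$. Each time-$\tau$ map of the field $\partial_l\psi\,e_j-\partial_j\psi\,e_l$ rotates $(x_j-o_j,x_l-o_l)$ through an angle $\alpha(x)$ that is invariant under these rotations. Call such a map a *twist*.

Every twist lies in $\mathcal C$. To prove this, we choose a map $y:\mathbb R^n\to\mathbb R^{d-1}$ that is invariant under the same rotations, vanishes on $S$, and is a submersion along its zero set.

- If at most one of $j,l$ is private, let $y$ consist of $d-1$ private coordinates other than $x_j,x_l$.
- If both are private and $(o_j,o_l)\ne0$, let $y$ consist of the other $d-2$ private coordinates and $(x_j-o_j)^2+(x_l-o_l)^2-o_j^2-o_l^2$.

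In the remaining case, the twist already fixes $S$.

Replace $\alpha$ by $\alpha\,(1-\chi_L\circ y)$. This angle is still invariant. The resulting map therefore preserves volume and is inverted by negating the angle. It fixes $S$. By (F1), applied in finitely many charts in which $y$ is part of a coordinate system, $\chi_L\circ y\to0$ in $W^{k,p}$ on bounded sets. By (F2), the modified maps and their inverses converge to the twist and its inverse.

Next, let $v$ be a smooth divergence-free field compactly supported in $\Omega$. Since $n\ge3$, Poincaré duality gives $H_c^{n-1}(\Omega)\cong H^1(\Omega)^*=0$. Hence
$$v=\sum_{j<l}\big(\partial_l\psi_{jl}\,e_j-\partial_j\psi_{jl}\,e_l\big),\qquad \psi_{jl}\in C_c^\infty(\Omega).$$
Mollify each $\psi_{jl}$ with a radial kernel and take Riemann sums. This approximates $v$ in $C^{k+1}$ by finite sums of fields that generate twists. By the Lie–Trotter formula, the flow of each such sum is a $C^k$ limit of compositions of twists. The flow of $v$ therefore lies in $\mathcal C$.

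Finally, a time-dependent flow is a $C^k$ limit of compositions of autonomous flows, obtained by freezing its field on short intervals. In all these limits the inverses converge as well. This proves the claim.

*Step 2: arbitrary flows.* Return to the original coordinates. Let $f$ be the endpoint of a Gaussian flow $(\phi_\tau)_{0\le\tau\le1}$ with velocity $v_\tau$. Since $\operatorname{div}(\varphi v_\tau)=0$, the Poincaré lemma gives a smooth antisymmetric matrix field $\Psi_\tau$ with $\varphi v_\tau=\operatorname{div}\Psi_\tau$.

As $|x|\to\infty$, we have $|\phi_\tau(x)|\to\infty$ uniformly in $\tau$. We can therefore choose rapidly increasing radii $r_q$ such that the compact sets
$$T_q=\{\phi_\tau(x):\ r_q-1\le|x|\le r_q+1,\ 0\le\tau\le1\}$$
lie in disjoint open shells $\Omega_q$ that tend to infinity. Choose $\zeta_q\in C_c^\infty(\Omega_q)$ equal to $1$ near $T_q$. Let $a_\tau$ be the flow of $\varphi^{-1}\operatorname{div}(\sum_q\zeta_q\Psi_\tau)$. It preserves $\gamma$ and is a product of flows supported in the disjoint shells $\Omega_q$.

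On each collar $r_q-1\le|x|\le r_q+1$ we have $a_\tau=\phi_\tau$. So $b_\tau=a_\tau^{-1}\circ\phi_\tau$ fixes these collars. It is thus a product of flows compactly supported in the ball $B_{r_1}$ and the shells $r_q<|x|<r_{q+1}$. We have obtained $f=a\circ b$, where $a$ and $b$ are locally finite products of disjointly supported maps covered by Step 1.

Fix a smooth map $\Phi$ on $\mathbb R^n$ and $\epsilon_0>0$. Replace the $q$-th factor of $a$ by an approximation that fixes $S$. This changes $\Phi\circ a\circ b$ and $\Phi\circ b^{-1}\circ a^{-1}$ only on bounded sets. By Step 1 and (F2), both changes can be made smaller than $2^{-q}\epsilon_0$ in $W^{k,p}(\gamma)$. Doing this for all $q$ gives a diffeomorphism $\tilde a$. With $\tilde a$ fixed, do the same for the factors of $b$ to obtain $\tilde b$.

The map $\tilde f=\tilde a\circ\tilde b$ preserves $\gamma$ and fixes $S$. Both $\Phi\circ\tilde f-\Phi\circ f$ and $\Phi\circ\tilde f^{-1}-\Phi\circ f^{-1}$ have norm at most $2\epsilon_0$. Take $f=f_i$ and $\Phi=(\mathrm{id},g_i^*)$, and apply Lemma 2.

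**Part (b).** Suppose a subsequence is bounded in $W^{k,p}(\gamma)$. We may assume that it converges almost everywhere. Put $F_\nu=\hat u_i^\nu\circ f^{-1}$. These maps are locally bounded in $W^{k,p}$ and converge almost everywhere to $(u,t)\mapsto u$. By Lemma 1, they vanish exactly on $f(S)$.

If $S\subset f(S)$, then $S$ is open and closed in the connected $m$-manifold $f(S)$, so $S=f(S)$. Hence some point of $S$ has a product neighborhood disjoint from $f(S)$.

By Fubini's theorem and Fatou's lemma, this neighborhood contains a disc $\overline B_r\times\{t\}$ on whose boundary sphere a subsequence is bounded in $W^{k,p}$ and converges almost everywhere to $u$. Since $kp>d-1$, the compact Sobolev embedding makes this convergence uniform. For $d=1$ the sphere consists of two points, and this is immediate. By (F3), $F_\nu$ eventually has a zero in the disc, a contradiction. ∎

### A.4. Rigidity and Linking Estimates

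We use two published inequalities, both for $1<p<\infty$.

- *Geometric rigidity* (Friesecke et al., 2002; Conti et al., 2014). For $f\in W^{1,p}(B_r;\mathbb R^n)$, some $R\in SO(n)$ satisfies $\|Df-R\|_{L^p(B_r)}\le C\|\operatorname{dist}(Df,SO(n))\|_{L^p(B_r)}$. By scaling, $C$ does not depend on $r$.
- *Gaussian Poincaré inequality* (Pisier, 1986). $\|w-\mathbb Ew\|_{L^p(\gamma)}\le C\|Dw\|_{L^p(\gamma)}$.

**Lemma 9** *Let $f$ be a $\gamma$-preserving diffeomorphism of $\mathbb R^n$ with $\beta=\|\delta(Df)\|_{L^p(\gamma)}<\infty$. Then some $R\in O(n)$ satisfies $\|f-R\|_{W^{1,p}(\gamma)}\le C\beta$.*

**Proof** After a reflection, $\det Df>0$, so $\operatorname{dist}(Df,SO(n))\le C\delta(Df)$. Put $I(r)=\int_{B_r}\delta(Df)^p\,dx$, so that $I(r)\le Ce^{r^2/2}\beta^p$. Let $R_r$ be the rotation given by rigidity on $B_r$.

For $r\ge2$, comparison on $B_1$ gives $|R_{r/2}-R_1|^p\le CI(r/2)$. Comparison on $B_{r/2}$ gives $r^n|R_r-R_{r/2}|^p\le CI(r)$. Therefore
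$$\int_{B_r}|Df-R_1|^p\,dx\le CI(r)+Cr^ne^{r^2/8}\beta^p.$$
For $r\le2$, the left side is at most its value at $2$, which is at most $C\beta^p$.

Integrate against $re^{-r^2/2}dr$, using $\int_{|x|}^\infty re^{-r^2/2}dr=e^{-|x|^2/2}$. This gives $\|Df-R_1\|_{L^p(\gamma)}\le C\beta$. The map $f-R_1$ has mean zero, so the Poincaré inequality completes the proof. ∎

**Lemma 10** *Write $\mathbb R^n=\mathbb R^c\times\mathbb R^{n-c}$ with $1\le c<n$, and let $p>\max(1,c-1)$. Let $f$ be a diffeomorphism that maps $\{0\}\times\mathbb R^{n-c}$ onto itself. If $R\in O(n)$ and $\|f-R\|_{W^{1,p}(\gamma)}\le\beta$ with $\beta>0$, then both off-diagonal blocks of $R$ have norm at most $C\rho_{p,c}(\beta)$.*

**Proof** Orthogonality gives $R_{11}R_{11}^\top+R_{12}R_{12}^\top=I=R_{11}^\top R_{11}+R_{21}^\top R_{21}$. So $R_{12}$ and $R_{21}$ have the same operator norm $\theta\le1$. Assume $\theta>0$, and put $r=\theta/4$.

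Let $P$ be the projection onto $\mathbb R^c$, and define
$$F(a,b)=Pf\big(R^\top(a,b)\big)=a+W(a,b).$$
Then $\|W\|_{W^{1,p}(\gamma)}\le C\beta$, and $F$ vanishes only where $R_{11}^\top a+R_{21}^\top b=0$.

Choose a unit vector $b_0$ with $|R_{21}^\top b_0|=\theta$, and let $U$ be the ball of radius $1/2$ around it. For $b\in U$ we have $|R_{21}^\top b|\ge\theta/2$, so $F(\cdot,b)$ has no zero in $\overline B_r$. By (F3),
$$\max_{|a|=s}|W(a,b)|\ge s\qquad(0<s\le r,\ b\in U).\tag{1}$$

Fix $b\in U$, and let $X(b)=\|W(\cdot,b)\|_{W^{1,p}(B_1)}$. Let $V(s)$ and $G(s)$ be the $L^p$ norms of $a\mapsto W(sa,b)$ and $a\mapsto D_aW(sa,b)$ on the unit sphere, where $D_aW$ is the derivative of $W$ in its first argument. Define
$$\Lambda(r)=\begin{cases}1,&p>c,\\ \log^{1-1/c}(1/r),&p=c,\\ r^{1-c/p},&p<c.\end{cases}$$

Polar coordinates give $\int_0^1(V^p+G^p)s^{c-1}ds\le CX(b)^p$. We can thus choose $s'\in[1/2,1]$ with $V(s')\le CX(b)$, and $s\in[r/2,r]$ with $G(s)\le Cr^{-c/p}X(b)$. By Hölder's inequality,
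$$V(s)\le V(s')+\int_s^{s'}G\le CX(b)\left[1+\Big(\int_{r/2}^1\tau^{-\frac{c-1}{p-1}}d\tau\Big)^{1-1/p}\right]\le C\Lambda(r)X(b).$$

Since $p>c-1$, Morrey's inequality holds on the unit sphere, trivially so if $c=1$. Together with (1), it gives
$$r/2\le C\big(V(s)+sG(s)\big)\le C\Lambda(r)X(b).$$
Take $p$-th powers and integrate over $U$. The Gaussian density is bounded below on $B_1\times U$, so $r\le C\Lambda(r)\beta$.

For $p\ne c$, this is the assertion. For $p=c$, either $\theta\le\beta$, or $\Lambda(r)\le\Lambda(\beta/4)\le C\log^{1-1/c}(e+1/\beta)$. The assertion follows in both cases. ∎

### A.5. Proof of Theorem 6

**Upper bounds.** Differentiating $g_i\circ h_i=g_i^*$ gives
$$1+\delta(Dh_i)\le\big(1+\delta(Dg_i^*)\big)\big(1+\delta(Dg_i)\circ h_i\big).$$
Since $\delta(Dg_i^*)\le1$ and $h_i$ preserves $\gamma$, the numbers $\beta_i=\|\delta(Dh_i)\|_{L^p(\gamma)}$ satisfy
$$\Big(\frac1K\sum_i\beta_i^p\Big)^{1/p}\le3\varepsilon.\tag{2}$$
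Let $R$ be given by Lemma 9 for $h_i$. Then
$$\mathbb E|\hat u_i(u,t)-\hat u_i(u,t')|\le\mathbb E|R_{12}(t-t')|+C\beta_i.\tag{3}$$
The block $R_{12}$ has norm at most $1$ and rank at most $\min(d,m)$. So (2) and (3) give $\omega_p(\varepsilon)\le\kappa+C\varepsilon$.

Now let $p>d-1$, and write $\rho=\rho_{p,d}$. This function is increasing and $\rho(\varepsilon)/\varepsilon$ is nonincreasing, so $\rho(\lambda\varepsilon)\le(1+\lambda)\rho(\varepsilon)$. If $\beta_i\le1$, Lemma 10 bounds (3) by $C\rho(\beta_i)$. The same bound holds if $\beta_i>1$, because the left side of (3) is at most $2\mathbb E|u|$. Finally, $\rho(\beta_i)\le(1+\beta_i/\varepsilon)\rho(\varepsilon)$. Averaging and using (2) gives the upper bound.

**Lower bounds.** Let $g^*$ be a linear isometry, and use the same $\gamma$-preserving map $f$ on every sheet in Lemma 2. Since $\delta(J^{-1})=\delta(J)$ for square $J$, we have $\Delta_p(g)=\|\delta(Df)\|_{L^p(\gamma)}$. As $\omega_p$ is nondecreasing, it suffices to treat small $\varepsilon$.

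*Case $p\le d-1$.* Apply Theorem 5(a) with $k=1$ and $f_i=R_*$. The inequality $\delta(J)\le\|J-R_*\|+\|J^{-1}-R_*^{-1}\|$, together with invariance of $\gamma$, shows that the distortion tends to zero. The leakage tends to $\kappa$.

*Case $p>d$.* Choose a nonzero $\psi\in C_c^\infty(\mathbb R^n\setminus S)$, and let
$$v=\varphi^{-1}(\partial_{t_1}\psi\,e_1-\partial_{u_1}\psi\,e_{d+1}).$$
Its time-$\theta$ map preserves $\gamma$, fixes $S$, and has distortion $O(\theta)$. It equals $x+\theta v(x)+O(\theta^2)$ uniformly. The first component of $v$ is nonzero and compactly supported, so it depends on $t$. The leakage is therefore at least a constant times $\theta$. Take $\theta$ to be a small multiple of $\varepsilon$.

*Case $d-1<p\le d$.* Here $d\ge2$. We rotate through a small angle $\theta$, with an incompressible correction that holds the spine in place.

Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ near $0$, and supported in $B_1$. Put $\psi=u_2\chi(u)$, and define
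$$w=(\partial_2\psi-u_2\psi)e_1-(\partial_1\psi-u_1\psi)e_2,\qquad Qx=t_1e_1-u_1e_{d+1},\qquad v=Qx-t_1w(u).$$
We have $\varphi w=\partial_2(\varphi\psi)e_1-\partial_1(\varphi\psi)e_2$, so $\operatorname{div}(\varphi v)=0$. Since $w(0)=e_1$, the field $v$ vanishes on $S$. It grows at most linearly. Its flow $\phi_\tau$ is therefore complete, preserves $\gamma$, and fixes $S$.

Put $q=\chi+|\nabla\chi|+|u||D^2\chi|$. Since $Q$ is antisymmetric, the symmetric part of $Dv$ has norm at most $Y=C(1+|t_1|)q(u)$. Choose $\chi$ as follows.

- If $p<d$, let $\chi(u)=\chi_0(u/\theta)$ for a fixed bump $\chi_0$. Then $\|q\|_{L^p}\le C\theta^{d/p-1}$.
- If $p=d$, let $\chi=\chi_L$ with $L=\frac12\log(1/\theta)$. Then $\|q\|_{L^p}\le C\log^{1/d-1}(1/\theta)$.

In both cases $\theta q\le C$ and $|w|\le C$, and $w$ is supported in $|u|\le\sqrt\theta$.

Grönwall's inequality gives $\delta(D\phi_\theta)\le\exp(\int_0^\theta Y\circ\phi_\tau\,d\tau)-1$. The function $s\mapsto(e^s-1)^p$ is convex on $[0,\infty)$. Jensen's inequality and invariance of $\gamma$ yield
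$$\mathbb E\,\delta(D\phi_\theta)^p\le\mathbb E(e^{\theta Y}-1)^p\le\theta^p\,\mathbb E\big[Y^pe^{p\theta Y}\big]\le C\theta^p\|q\|_{L^p}^p.$$
The last step uses $\theta Y\le C(1+|t_1|)$ and the independence of $u$ and $t_1$.

To estimate the leakage, write
$$\phi_\theta(x)-x-\theta Qx=\int_0^\theta\Big[Q\big(\phi_\tau(x)-x\big)-(t_1w)\big(\phi_\tau(x)\big)\Big]d\tau .$$
By invariance of $\gamma$, its $L^1(\gamma)$ norm is at most $C\theta^2+\theta\,\mathbb E|t_1w|=o(\theta)$. Thus the learned private code is $u+\theta t_1e_1+o(\theta)$ in $L^1(\gamma)$, and the leakage is at least a constant times $\theta$.

Taking $\theta$ to be a small multiple of $\rho_{p,d}(\varepsilon)$ makes the distortion at most $\varepsilon$. ∎

### A.6. Proof of Theorem 7

**A separating chain exists.** The derivation of (2) applies unchanged. By Lemma 9, every sheet $A'$ has an orthogonal map $R_{A'}$ within $C\varepsilon$ of $h$ in $W^{1,p}(\gamma)$.

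Consider a step $A_s,A_{s+1}$ of the chain. The intersection of these sheets has the same codimension in both, and this codimension is below $p$. Apply Morrey's inequality in the normal directions and integrate along the intersection. This shows that $R_{A_s}$ and $R_{A_{s+1}}$ are both within $C\varepsilon$ of $h$ in $L^p$ on the unit ball of $\mathbb R^{A_s\cap A_{s+1}}$. As they are linear and $j,l\in A_s\cap A_{s+1}$, their $(j,l)$ entries differ by at most $C\varepsilon$.

The map $h$ preserves $\mathbb R^{A_r\cap B}$, which has codimension $c<p+1$ in $\mathbb R^{A_r}$. Exactly one of $j,l$ lies in $B$, so Lemma 10 gives $|(R_{A_r})_{jl}|\le C\rho_{p,c}(\varepsilon)$. The same bound follows for $(R_A)_{jl}$. Consequently,
$$\mathbb E|\hat z_j(x)-\hat z_j(x')|\le|(R_A)_{jl}|\,\mathbb E|x_l-x_l'|+C\varepsilon\le C\rho_{p,c}(\varepsilon).$$

**No separating chain exists.** Let $\mathcal F$ consist of the sets reachable from $A$ through sets containing both $j$ and $l$, by steps with $|A_s\setminus A_{s+1}|<p$. Let $\mathcal B$ consist of the sets in $\mathcal A\setminus\mathcal F$ that contain at least one of $j,l$. For $B\in\mathcal B$, let $y_B(z)$ be the vector of coordinates outside $B\cup\{j,l\}$.

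Every $A'\in\mathcal F$ contains at least $p$ of these coordinates. If $B$ contains both $j$ and $l$, their number is $|A'\setminus B|$, which is at least $p$ because $B\notin\mathcal F$. Otherwise it is $|A'\setminus B|-1$, which is at least $p$ because no chain exists.

Let $H_L$ rotate $(z_j,z_l)$ through the angle
$$\alpha_L(z)=\frac\pi2\prod_{B\in\mathcal B}\big(1-\chi_L(y_B(z))\big).$$
This angle does not depend on $z_j$ or $z_l$, so $H_L$ is a diffeomorphism of $\mathbb R^N$. It is the identity on the sheets in $\mathcal B$ and on the sheets containing neither $j$ nor $l$. It preserves each sheet in $\mathcal F$ together with its Gaussian measure.

On a sheet in $\mathcal F$, the derivative of $H_L$ is a rotation times $I+(Qz)\nabla\alpha_L^\top$, where $Q$ now generates rotation in the $(j,l)$ plane. Since $Qz\perp\nabla\alpha_L$, the second factor has inverse $I-(Qz)\nabla\alpha_L^\top$. Hence $\delta(DH_L)\le|z||\nabla\alpha_L|$, which tends to zero in $L^p(\gamma)$ by (F1).

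Take $g^*$ to be a linear isometry and $g=g^*\circ H_L^{-1}$. This pair is $\varepsilon$-admissible for large $L$. On $\mathbb R^A$ we have $\alpha_L\to\pi/2$ almost everywhere, so $\hat z_j\to-z_l$ in $L^1(\gamma)$. Therefore $\omega_p^{A,j,l}(\varepsilon)\ge\mathbb E|x_l-x_l'|$. ∎
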